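# Global Spacecraft Attitude Stabilization with Bounded Piecewise-constant Magnetic Dipole Moment at Every Nonresonant Sampling Period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Magnetorquers are driven by dipole moments that are held constant between field measurements. Under this constraint, attitude stabilization has been proved locally, for sufficiently short sampling periods. We consider a rigid spacecraft of known inertia in a known smooth field, bounded with its derivatives, whose cross product with its time derivative stays away from zero. We prove that the sampled system is globally controllable for every sampling period and every positive bound on the dipole moment. We then give a necessary and sufficient condition for local exponential stabilizability. Whenever it holds, a bounded state feedback stabilizes the target globally, with exponential convergence from every bounded set. For the axial dipole field on a non-equatorial circular orbit, the condition excludes only an explicit list of resonances. Under the same condition, exact attitude samples suffice to stabilize every initial state outside an explicit set of measure zero, and this exception is unavoidable.

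## I. Introduction

Magnetorquers are attractive actuators for small satellites because they need no propellant and have no moving parts. Their torque is always orthogonal to the geomagnetic field, so three-axis control relies on the turning of the field along the orbit. For continuous-time actuation the theory is well developed. Bhat [1] proved strong accessibility when the field and its derivative are always linearly independent, and controllability when the field is also periodic. Low-gain feedbacks were designed by Lovera and Astolfi [2], [3] and made robust to inertia errors by Celani [4]. Almost global and hybrid global designs appear in [5], [6].

In flight the coils disturb the magnetometer, so measurement and actuation alternate and the dipole moment is piecewise constant. Celani [7] took this constraint into account for a dipole field and a non-equatorial circular orbit. He proved local exponential stability of a state feedback and an output feedback, provided that the sampling period is below a threshold and the gains are small. This line of design is continued in [8], [9]. Large angular rates are a real difficulty: standard sampled detumbling laws can lock onto a nonzero spin once the body makes more than half a turn per sample [10]. We know of no earlier global result at a fixed sampling period.

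We improve the stabilization results of [7] as follows. The field is subject to Assumption 1 below, but need not be periodic.

1. Any state can be steered to any other, for every inertia matrix, sampling period, duty ratio and positive saturation level (Theorem 1). This carries the controllability theorem of [1] over to sampled inputs.
2. Local exponential stabilization is possible if and only if the integrals of the field over the actuation intervals are persistently nonparallel. In that case a bounded static state feedback stabilizes globally (Proposition 1). For the model of [7], Proposition 3 lists all exceptional sampling periods.
3. Under the same condition, we determine the largest region of attraction attainable from attitude samples alone (Proposition 2).

Unlike the laws of [7], ours use the inertia matrix and the field model, and are not in closed form. The state feedback is defined by an optimal control problem. The output feedback is an existence result that needs exact measurements and unbounded memory.

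### A. Notations

The Euclidean and induced matrix norms are written $\|\cdot\|$, and $a^\times b=a\times b$. On a symplectic manifold, $X_f$ is the Hamiltonian vector field of $f$. We use $X_fg=-X_gf$, and the fact that $[X_f,X_g]$ is, up to sign, the Hamiltonian field of $X_fg$. The letter $c$ denotes positive constants that may change from line to line.

## II. Modeling and Control Algorithms

Let $C\in SO(3)$ be the attitude matrix, $\omega$ the angular rate in body axes, $J=J^{\mathrm T}>0$ the inertia matrix, and $B(t)$ the field in inertial axes. The model is that of [7]:

$$\dot C=-\omega^\times C,\qquad J\dot\omega=-\omega\times J\omega+m_{coils}\times CB(t). \tag{1}$$

The state is $x=(C,\omega)\in\mathcal M=SO(3)\times\mathbb R^3$ and the target is $\bar x=(I,0)$. Put $|x|=(\|C-I\|^2+\|\omega\|^2)^{1/2}$. The kinetic energy is $E=\frac12\omega\cdot J\omega$. The inertial angular momentum $h=C^{\mathrm T}J\omega$ satisfies

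$$\dot h=(C^{\mathrm T}m_{coils})\times B. \tag{2}$$

Fix a sampling period $T>0$ and a measurement time $0\le\tau<T$, and let $d=T-\tau$. The input has the form

$$m_{coils}(t)=\begin{cases}0,&kT\le t<kT+\tau,\\ m_k,&kT+\tau\le t<(k+1)T.\end{cases} \tag{3}$$

It is *admissible* if $\|m_k\|\le\bar m$ for all $k$, where $\bar m>0$ is given. The case $\tau=0$ is that of [7]. Writing $x_k=x(kT)$, we get from (1) and (2)

$$|x(t)|\le c(|x_k|+\|m_k\|),\qquad kT\le t\le(k+1)T. \tag{4}$$

**Assumption 1.** The field $B$ is smooth, $B$ and each of its derivatives are bounded, and $\inf_t\|B\times\dot B\|>0$.

For stabilization we also need a condition on $b_k=\int_{kT+\tau}^{(k+1)T}B(t)\,dt$.

**Assumption 2.** There are $N_0$ and $c_0>0$ such that, for all $k\ge0$ and $a\in\mathbb R^3$,
$$\sum_{j=k}^{k+N_0-1}\|a\times b_j\|^2\ge c_0^2\|a\|^2 .$$

A controller is a causal rule for choosing $m_k$, which may be started at any sampling instant $t_0$. It is *locally exponentially stabilizing* if, for some $c,\lambda,\rho>0$ independent of $t_0$,

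$$|x(t)|\le c\,e^{-\lambda(t-t_0)}|x(t_0)|\quad\text{whenever } |x(t_0)|\le\rho,\ t\ge t_0. \tag{5}$$

Our state feedback is a standard infinite-horizon construction (cf. [11]). Choose $\lambda>0$, put $\Lambda=e^{2\lambda T}$, and let

$$V_k(x)=\min\sum_{j\ge0}\Lambda^j\left(|x_{k+j}|^2+\|m_{k+j}\|^2\right),$$

where the minimum is over admissible inputs with $x_k=x$. It is attained, because admissible sequences form a compact set in the product topology and the cost is lower semicontinuous. The feedback is

$$m_k=\kappa_k(x_k), \tag{6}$$

where $\kappa_k(x)$ is the first element of a minimizer. The main task is to prove that $V_k$ is finite.

## III. State-feedback Design

Assumption 1 is in force throughout this section. Let $\mathcal W$ be the closure in $C^\infty([0,d])$ of the functions $B(kT+\tau+\cdot)$. We call its elements *windows*. The set $\mathcal W$ is compact, and $B\times\dot B$ vanishes nowhere on any window.

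Identify $\mathcal M$ with $T^*SO(3)$ through $J\omega$. For a constant dipole $m$, system (1) is Hamiltonian, with Hamiltonian $E-m\cdot CB(t)$. Let $\varphi_t$ be the free flow. Given a window $B$, let $G_B(x,m)$ be the state at time $d$ of the solution starting from $x$ at time $0$. Along this solution put

$$y(x,m)=\int_0^dC(t)B(t)\,dt .$$

One sampling step is $F_B(x,m)=G_B(\varphi_\tau x,m)$. These maps are real analytic in $(x,m)$, and $G_B(\cdot,m)$ is a symplectic diffeomorphism. Since the solution maps are symplectic, variation of constants gives

$$(\partial_xG_B)^{-1}(\partial_mG_B)\,p=-X_{p\cdot y(\cdot,m)}(x),\qquad p\in\mathbb R^3. \tag{7}$$

### A. Accessibility

We first study very large dipoles, under which the body follows the field like a compass needle. Analyticity will transfer the resulting rank information to small dipoles.

For a given window, put $\beta=\|B\|$, $u=B/\beta$ and $w=u\times\dot u$, so that $\dot u=w\times u$. Define

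$$\gamma=Cu,\quad v=\omega-Cw,\quad \ell=\gamma\cdot Jv,\quad K=\frac12\Big(v\cdot Jv-\frac{\ell^2}{\gamma\cdot J\gamma}\Big).$$

When these are regarded as functions on $\mathcal M$, the vectors $u$, $\dot u$ and $w$ are evaluated at $t=0$.

**Lemma 1.** *At every $x\in\mathcal M$, the differentials of $\gamma_1,\gamma_2,\gamma_3$ and $K$ belong to the span of $\{\partial_xy_i(x,m):m\in\mathbb R^3,\ i=1,2,3\}$.*

*Proof.* We obtain an adiabatic invariant from energy and virial identities, as is customary for strong constraining potentials [12], and then differentiate it.

*Step 1: uniform bounds.* Take $m=\mu^2e$ with $\|e\|=1$ and $\mu\ge1$. Put $z=\mu\sqrt\beta(\gamma-e)$, $P=\frac12\|z\|^2$ and $\nu=Cw$. From (1) we get $\dot\gamma=\gamma\times v$ and

$$\begin{aligned}
\dot z&=\mu\sqrt\beta\,e\times v+z\times v+\tfrac{\dot\beta}{2\beta}z,\\
J\dot v&=\mu\sqrt\beta\,e\times z+Jv\times v+\Gamma v+g,\\
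\dot C&=-(v+\nu)^\times C .
\end{aligned} \tag{8}$$

Here $g=J\nu\times\nu-JC\dot w$, and $\Gamma=(J\nu)^\times-\nu^\times J-J\nu^\times$ is skew-symmetric. It follows that

$$\frac d{dt}\Big(P+\frac12v\cdot Jv\Big)=\frac{\dot\beta}\beta P+v\cdot g,\qquad \dot\ell=\gamma\cdot(\Gamma v+g). \tag{9}$$

Let $(z(0),v(0))$ range over a bounded set. By (9), $z$ and $v$ are bounded on $[0,d]$, uniformly in $\mu$ and $e$. In particular $\gamma=e+O(1/\mu)$.

The terms of (8) that contain $\mu$ are linear in $(z,v)$ and skew for the quadratic form $\|z\|^2+v\cdot Jv$. The remaining terms are polynomials in $(z,v,C)$ that do not depend on $\mu$. The large terms therefore cancel in the energy estimates for the first and second variational equations. By Gronwall's inequality, the first two derivatives of the solution of (8) with respect to its initial data are bounded uniformly in $\mu$ and $e$.

*Step 2: the adiabatic formula.* Put $J_e=e\cdot Je$, $Q=I-e(Je)^{\mathrm T}/J_e$ and $\eta=Q(\gamma\times e)$. Then $\eta=O(1/\mu)$. Since $Qe=0$,

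$$\dot\eta=Q((e\times v)\times e)+O(1/\mu)=v-\frac{\ell}{J_e}e+O(1/\mu). \tag{10}$$

Let $W=P+\frac12v\cdot Jv-\ell^2/(2J_e)$, so that $W=P+K+O(1/\mu)$. From (9), (10) and $e\cdot\Gamma e=0$,

$$\dot W=\frac{\dot\beta}\beta P+\dot\eta\cdot\Big(g+\frac\ell{J_e}\Gamma e\Big)+O(1/\mu). \tag{11}$$

Moreover $\dot\eta\cdot Jv=2K+O(1/\mu)$, and

$$\eta\cdot J\dot v=-\mu^2\beta\|e\times\gamma\|^2+O(1/\mu)=-2P+O(1/\mu).$$

Adding these two relations gives

$$P=\frac12W-\frac14\frac d{dt}(\eta\cdot Jv)+O(1/\mu). \tag{12}$$

Insert (12) in (11), multiply by $\beta^{-1/2}$ and integrate by parts. The functions $\beta,g,\Gamma,\ell$ have uniformly bounded time derivatives, so $\beta^{-1/2}W$ is constant up to $O(1/\mu)$. Now integrate (12), and use $P=\mu^2\beta(1-e\cdot\gamma)$. This yields

$$\mu^2\Big(\int_0^d\beta\,dt-e\cdot y\Big)=\int_0^dP\,dt=c_B\big(K(0)+P(0)\big)+O(1/\mu), \tag{13}$$

where $c_B=\frac12\int_0^d\sqrt{\beta(t)/\beta(0)}\,dt>0$.

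*Step 3: differentiation.* Let $\xi\in T_x\mathcal M$ satisfy $\partial_xy(x,m)\xi=0$ for all $m$. By duality, it suffices to prove that $\gamma':=d\gamma(\xi)$ and $dK(\xi)$ vanish.

Take a smooth curve $x(s)$ with $x(0)=x$ and $x'(0)=\xi$. Choose $e=\gamma(x(-1/\mu))$. For $|s|\le1$, let $I_\mu(s)=\int_0^dP\,dt$ be computed from the initial state $x(s/\mu)$. The initial data of (8) are uniformly bounded in $C^2$ as functions of $s$, so $I_\mu''$ is uniformly bounded by Step 1. The first equality in (13) gives $I_\mu'(0)=0$. The second gives, uniformly in $s$,

$$I_\mu(s)\to c_B\Big(K(x)+\frac12\beta(0)(1+s)^2\|\gamma'\|^2\Big).$$

Uniform convergence with bounded second derivatives implies convergence of first derivatives. Hence $\gamma'=0$.

Since $\gamma$ is a submersion onto the unit sphere, we may now choose the curve so that $\gamma(x(s))$ is constant. Repeat the argument with $e=\gamma(x)$ and initial state $x(s)$. Now $z(0)=0$ and the limit is $c_BK(x(s))$. Hence $dK(\xi)=0$. ∎

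**Lemma 2.** *For every $x_0$ and every sequence of windows, there is $N$ such that the endpoint map $(m_0,\dots,m_{N-1})\mapsto x_N$ has rank 6 at inputs arbitrarily close to zero.*

*Proof.* As usual for discrete-time accessibility [13], let $r$ be the largest rank of an endpoint map, over all $N$ and all inputs of any size. If $r=6$, then by analyticity this rank is attained on a dense set of inputs, and we are done. Suppose $r<6$.

Choose $N$ and an $r$-dimensional disc of inputs on which the endpoint map is an embedding. Apply $\varphi_\tau$ to its image, and call the resulting submanifold $S$. For $k\ge N$ put $t_k=(k-N)T$ and $S_k=\varphi_{t_k}(S)$. Quantities belonging to the $k$th window carry a superscript $k$.

By maximality of $r$, the map $G_{B^k}$ has rank at most $r$ on $S_k\times\mathbb R^3$. By (7), all the fields $X_{y^k_i(\cdot,m)}$ are then tangent to $S_k$. By Lemma 1, so are $X_{\gamma^k_i}$ and $X_{K^k}$.

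For any window, the time-one flow of $X_{p\cdot\gamma}$ is the impulse

$$(C,J\omega)\mapsto(C,J\omega-p\times\gamma). \tag{14}$$

It follows that $X_{p\cdot\gamma}K=-p\cdot\psi$, where

$$\psi=\gamma\times v=\gamma\times\omega+C\dot u .$$

Taking Lie brackets shows that the fields $X_{\psi_i^k}$ are also tangent to $S_k$.

Let $Z$ be the set of points at which the differentials of the functions

$$\gamma_i^k\circ\varphi_{t_k},\qquad\psi_i^k\circ\varphi_{t_k}\qquad(k\ge N,\ i=1,2,3) \tag{15}$$

fail to span the cotangent space. It is the common zero set of a family of analytic functions. The Hamiltonian fields of (15) are tangent to $S$, and $r<6$, so $S\subset Z$. We derive two contradictory statements.

*The set $Z$ contains a state of rest.* Work with window $N$ and omit superscripts. The flow of $X_{u\cdot h}$ is $(C,\omega)\mapsto(C\exp(-su^\times),\omega)$, so $X_{u\cdot h}\psi=-Cw$. Therefore the analytic vector field $Y=\sum_i(Cw)_iX_{\psi_i}$ satisfies

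$$Y(u\cdot h)=\|w\|^2>0 .$$

The field $Y$ is complete, because its attitude component does not depend on $\omega$ and its rate component is affine in $\omega$.

Starting from a point of $S$, follow $Y$ for time $s$ and then apply (14). The result is analytic in $(s,p)\in\mathbb R^4$. By tangency it lies in $S\subset Z$ for small $(s,p)$, so it lies in $Z$ for all $(s,p)$. Choose $s$ so that $\gamma\cdot J\omega=u\cdot h=0$, and then $p$ so that $p\times\gamma=J\omega$. The resulting point of $Z$ has $\omega=0$.

*The set $Z$ contains no state of rest.* The free flow linearized at $(C,0)$ has the solutions $\delta C=-C(\alpha+t\sigma)^\times$, $\delta\omega=C\sigma$, with $\alpha,\sigma\in\mathbb R^3$. Suppose that the differentials of (15) annihilate such a solution. Then, for all $k\ge N$,

$$(\alpha+t_k\sigma)\times u^k=0,\qquad\sigma\times u^k+(\alpha+t_k\sigma)\times\dot u^k=0 .$$

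Thus $\alpha+t_k\sigma=a_ku^k$ for scalars $a_k$ with $a_kw^k=-\sigma\times u^k$. The norms $\|w^k\|$ are bounded away from zero, so $(a_k)$ is bounded. Since $t_k\to\infty$, we get $\sigma=0$. Then $a_k=0$ and $\alpha=0$. So the differentials span at $(C,0)$. ∎

### B. Controllability

In continuous time, accessibility and a recurrent drift classically give controllability [14]. That argument switches the input arbitrarily fast, which (3) forbids. The next two lemmas replace it.

**Lemma 3.** *If $O\subset\mathcal M$ is open and nonempty, then $\varphi_t(O)\cap O\ne\emptyset$ for all sufficiently large $t$.*

*Proof.* Let $R_a(C,\omega)=(C,a\omega)$, so that $\varphi_tR_a=R_a\varphi_{at}$. Choose a nonempty bounded open set $O'$ and $\delta>0$ with $R_aO'\subset O$ for $1\le a\le1+\delta$.

The free flow preserves volume and the compact sublevel sets of $E$. By Birkhoff's ergodic theorem, there is $x\in O'$ whose fraction of time in $O'$ has a positive limit. Hence, for every large $t$, some $a\in[1,1+\delta]$ satisfies $\varphi_{at}x\in O'$. Both $R_ax$ and $\varphi_tR_ax$ then belong to $O$. ∎

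**Lemma 4.** *Let $A\subset\mathcal M$ be the closure of an open set, and let it be invariant under $\varphi_t$ for all real $t$. Suppose that, for some window $B$, $G_B(A,m)\subset A$ whenever $\|m\|\le\bar m$. Then for every $\rho>0$ there is $\delta>0$ such that $G_B(x,m)\in\partial A$ whenever $x\in\partial A$, $E(x)\le\rho$ and $\|m\|\le\delta$.*

*Proof.* For a unit vector $p$ and $0\le s\le\bar m$, put $G_s=G_B(\cdot,sp)$. By (7), $\partial_sG_s=X_{f_s}\circ G_s$ with $f_s=-p\cdot y(G_s^{-1}(\cdot),sp)$. Let $L>0$ bound $|X_{f_s}E|$ on $\{E\le\rho+2\}$, for all $p$ and $s$. Let $\chi$ be smooth, nonincreasing, positive on $(-\infty,\rho+2)$ and zero elsewhere. Using Liouville volume, define

$$\Delta(s)=\int_{A\setminus G_sA}\chi(E+Ls)=\int_A\chi(E+Ls)-\int_A\chi(E\circ G_s+Ls).$$

Then $\Delta\ge0$, and $\Delta(0)=0$ because $G_0=\varphi_d$. Since the free flow preserves $A$, $E$ and volume,

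$$\int_A\chi'(E+Ls)\,X_{f_s}E=-\frac d{dt}\Big|_{t=0}\int_A\big(\chi'(E+Ls)f_s\big)\circ\varphi_t=0 .$$

Differentiating $\Delta$ and using this identity, we find

$$\Delta'(s)=\int_{A\setminus G_sA}\chi'(E+Ls)\,(L+X_{f_s}E)\le0 .$$

Thus $\Delta\equiv0$. For $Ls\le1$, the set $A\setminus G_sA$ therefore has measure zero in $\{E<\rho+1\}$. Since $G_sA$ is closed and $A$ is the closure of an open set, $A$ and $G_sA$ coincide in $\{E<\rho+1\}$. So do their boundaries $\partial A$ and $G_s(\partial A)$. Finally, $G_s$ maps $\{E\le\rho\}$ into $\{E<\rho+1\}$ for small $s$, uniformly in $p$. ∎

**Theorem 1.** *Under Assumption 1, for all $J>0$, $T>0$, $0\le\tau<T$ and $\bar m>0$, any state of (1), (3) can be steered to any other in finitely many steps by an admissible input. This holds for every sequence of windows $B^0,B^1,\dots$ in $\mathcal W$.*

*Proof.* Let $U_k$ be the interior of the set reachable from $x_0$ in exactly $k$ admissible steps. Then $F_{B^k}(U_k,m)\subset U_{k+1}$ for $\|m\|\le\bar m$, and in particular $\varphi_T(U_k)\subset U_{k+1}$. Let $A$ be the closure of $\bigcup_kU_k$. It is nonempty by Lemma 2.

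We claim that

$$\operatorname{dist}(\varphi_sx,U_k)\to0\quad\text{as }k\to\infty,\qquad x\in A,\ s\in\mathbb R. \tag{16}$$

Let $O$ be an open neighborhood of $\varphi_sx$. For some $j$, the open set $O'=\varphi_{-s}(O)\cap U_j$ is nonempty. By Lemma 3, for all large $k$ the set $\varphi_{(k-j)T}(O')\subset U_k$ meets $\varphi_s(O')\subset O$. This proves (16), and shows that $A$ is invariant under the free flow.

Let $B^*$ be the limit of a convergent subsequence of the windows. Given $x\in A$, approximate it by points of $U_k$ using (16), and pass to the limit along this subsequence. We obtain $F_{B^*}(A,m)\subset A$, and hence $G_{B^*}(A,m)\subset A$, for $\|m\|\le\bar m$.

Suppose that $x\in\partial A$, and consider the system that starts at $x$ and uses the window $B^*$ at every step. By Lemma 4, for each $N$, all sufficiently small inputs give $x_N\in\partial A$. By Lemma 2, $\partial A$ then has an interior point. This is impossible for the boundary of a closed set. Since $\mathcal M$ is connected, $A=\mathcal M$.

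It remains to reach a prescribed state $x_f$ exactly. Let $\iota(C,\omega)=(C,-\omega)$ and $\check B(t)=B(d-t)$. Time reversal shows that $F_B(\cdot,m)^{-1}$ is conjugate to $F_{\check B}(\cdot,m)$ by the fixed map $\iota\varphi_\tau$. The reversed windows also form a compact family on which $B\times\dot B\neq0$. So Lemma 2 applies to backward endpoint maps.

By a diagonal argument, choose $k_i\to\infty$ such that $B^{k_i-j}$ converges for every $j\ge1$. For the limit sequence, some $N$-step backward endpoint map from $x_f$ has rank 6 at an input with all $\|m_j\|<\bar m$. The backward endpoint maps for $B^{k_i-1},\dots,B^{k_i-N}$ converge to it locally in $C^1$. For all large $i$, their images of the admissible inputs therefore contain a common nonempty open set. By (16), this set meets $U_{k_i-N}$ for large $i$. Concatenating the two inputs steers $x_0$ to $x_f$. ∎

### C. Stabilization

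**Lemma 5.** *Under Assumptions 1 and 2, for every $\bar m,\rho>0$ there are $N$ and $c$ with the following property. From any sampling instant $t_0$ and any $|x(t_0)|\le\rho$, an admissible input reaches $\bar x$ in $N$ steps, with $|x(t)|+\|m_{coils}(t)\|\le c|x(t_0)|$.*

*Proof.* Measure time from $t_0$. With $\delta C=-\theta^\times$, the linearization at $\bar x$ is

$$J\dot\theta=h,\qquad\dot h=m_{coils}\times B. \tag{17}$$

In the coordinates $(h,\,th-J\theta)$, the adjoint of its input-to-state map sends $(\alpha,\sigma)$ to the vectors $g_j=\int B\times(\alpha+t\sigma)\,dt$. The integral is over the $j$th actuation interval.

By Assumption 2, a block of $N_0$ consecutive $g_j$ starting at time $t_1$ has norm at least $c_0\|\alpha+t_1\sigma\|-c\|\sigma\|$, with $c$ independent of $t_0$ and $t_1$. Fix a sampling time $t_1$ with $c_0t_1\ge2c+1$. The norms of the blocks starting at $0$ and $t_1$ then add up to at least $\|\sigma\|$, and the first block in turn bounds $\|\alpha\|$. So on a fixed horizon the linearized endpoint map has a right inverse bounded uniformly in $t_0$.

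The second derivatives of the nonlinear endpoint map near $\bar x$ and zero input are also uniformly bounded. The inverse function theorem gives the lemma for some small radius $\rho=\delta$.

For general $\rho$, consider pairs consisting of a state with $|x|\le\rho$ and a sequence of windows. They form a compact space. By Theorem 1, each pair has an admissible input leading to $\bar x$. By continuity, this input brings a neighborhood of the pair into $\{|x|<\delta\}$. A finite subcover bounds the number of steps, and the local maneuver completes the transfer. By (2) the trajectories are uniformly bounded, which gives the required estimate when $|x(t_0)|\ge\delta$. ∎

We can now state the main result.

**Proposition 1** *(State feedback). Consider (1), (3) under Assumption 1, with any $J>0$, $T>0$ and $0\le\tau<T$.*

*(i) Suppose that Assumption 2 holds, and choose any $\bar m>0$ and $\lambda>0$. Under the admissible feedback (6), estimate (5) holds for every $\rho>0$, with this $\lambda$ and a constant $c$ depending on $\rho$. In particular, $\bar x$ is uniformly globally asymptotically stable and locally exponentially stable.*

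*(ii) If Assumption 2 fails, no controller of the form (3) is locally exponentially stabilizing, even without a bound on the dipole moment.*

*Proof.* (i) Lemma 5 gives $|x|^2\le V_k(x)\le c|x|^2$ for $|x|\le\rho$, uniformly in $k$. Along the closed loop, the principle of optimality gives

$$V_k(x_k)=|x_k|^2+\|m_k\|^2+\Lambda V_{k+1}(x_{k+1}). \tag{18}$$

Hence $|x_{k+j}|^2+\|m_{k+j}\|^2\le\Lambda^{-j}V_k(x_k)$, and (4) yields (5).

(ii) Suppose that (5) holds. By compactness of $\mathcal W$ and Assumption 1,
$$\max_{0\le t\le d}\Big\|m\times\int_0^tB\Big\|\ge c\|m\|$$
for all windows and all $m$. Integrating (2), we conclude that near $\bar x$ we have $\|m_k\|\le c\sup|x(t)|$, the supremum being over the $k$th step.

Since Assumption 2 fails, for any $N$ and $\varepsilon>0$ there are $k$ and a unit vector $a$ with $\sum_{j=k}^{k+N-1}\|a\times b_j\|^2\le\varepsilon^2$. Start at time $kT$ with $C=I$ and $h=sa$, where $s>0$ is small. States and inputs are then $O(s)$. By (2) and (5),

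$$s-c\sqrt N\,\varepsilon s-cNs^2\le a\cdot h((k+N)T)\le c\,e^{-\lambda NT}s .$$

Choosing $N$ large, then $\varepsilon$ small, then $s$ small gives a contradiction. ∎

**Remark.** The feedback (6) need not be continuous, but it tolerates small errors. Given $N$, an optimal trajectory from $|x|\le\rho$ has a step $j<N$ with $\Lambda^j|x_{k+j}|^2\le c/N$. From a nearby state, use the same first $j$ inputs and then Lemma 5. This shows that the functions $V_k$ are uniformly equicontinuous on bounded sets.

By (18), given $\varepsilon>0$ and a bounded set, sufficiently small measurement and model errors leave $V_{k+1}(x_{k+1})\le\Lambda^{-1}V_k(x_k)+\varepsilon$ valid on that set. So for small enough errors, solutions from $|x|\le\rho$ stay bounded and satisfy $\limsup|x_k|^2\le\varepsilon/(1-\Lambda^{-1})$.

## IV. Output-feedback Design

Now the controller receives only the samples $C(kT)$. As in Section II, it is initialized at $t_0$, and (5) concerns the state of the spacecraft. Define the set of *aliased states*

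$$\mathcal A=\{(I,\omega):\ \omega\ne0,\ \varphi_T(I,\omega)\text{ has attitude }I\}.$$

It has measure zero. It contains, for example, the spins of rate $2\pi/T$ about principal axes. By conservation of $h$, its points are fixed by $\varphi_T$.

**Theorem 2.** *Under Assumptions 1 and 2, for any two distinct states at a sampling instant, some input makes their attitude samples differ.*

*Proof.* Suppose not. By Theorem 1, steer the first state to $\bar x$. The second reaches a different state with the same future samples, so it reaches some $(I,\omega)\in\mathcal A$. Put $\Pi=J\omega\ne0$.

Apply a dipole $m$ in one later step $j$ only, and linearize with respect to $m$. Both motions have the same attitude variations $\delta C(kT)=-\theta_k^\times$. By (17), for $k>j$,

$$\theta_{k+1}-\theta_k=T\sigma,\qquad\sigma=J^{-1}(m\times b_j).$$

For the second motion, the variation of $J\omega=Ch$ is $\delta\Pi_k=\delta h-\theta_k\times\Pi$, where $\delta h$ is constant for $k>j$. Let $D$ be the derivative at $\Pi$ of the time-$T$ map of the free Euler equations, written in the variable $J\omega$. Then $\delta\Pi_{k+1}=D\,\delta\Pi_k$, so

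$$(D-I)\,\delta\Pi_k=T\,\Pi\times\sigma\qquad(k>j).$$

Subtracting consecutive identities gives $(D-I)(\Pi\times\sigma)=0$.

By Assumption 2, the vectors $\sigma$ span $\mathbb R^3$ as $j$ and $m$ vary. So the plane $\Pi^\perp$ lies in both the kernel and the range of the $3\times3$ matrix $D-I$. This contradicts the rank–nullity theorem. ∎

We shall use a consequence of Frisch's theorem [15], which says that the ring of germs of real analytic functions on a closed Euclidean ball is Noetherian. Namely, a decreasing sequence of zero sets of analytic functions on $\mathbb R^3$ is eventually constant on each closed ball. Successive elimination of indistinguishable states is also the idea behind universal inputs [16].

**Proposition 2** *(Output feedback). Under Assumptions 1 and 2, for every $\bar m>0$ there is an admissible controller, using exact attitude samples only, that is locally exponentially stabilizing and makes every solution starting outside $\mathcal A$ converge exponentially to $\bar x$. No locally exponentially stabilizing controller using only these samples attracts any point of $\mathcal A$.*

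*Proof.* We begin with the last claim. A stabilizing controller started at $\bar x$ keeps the state there. This forces $m_k\times B\equiv0$ on each actuation interval, so $m_k=0$. Started in $\mathcal A$, the controller receives the same samples and, by induction, applies no input. The spin persists.

For the first claim, fix $\lambda>0$. Apply zero input during the first step, and put

$$s=\min\{1,\ \|C(t_0)-I\|+\|C(t_0+T)-I\|\}.$$

If $s=0$, the initial state lies in $\mathcal A\cup\{\bar x\}$, and we apply zero input forever.

Otherwise we proceed in stages. Call an initial rate a *candidate* if, together with $C(t_0)$ and the past inputs, it reproduces all samples received so far. The candidates form an analytic zero set containing the true initial rate $\omega^*$. Each stage is as follows.

1. Choose a candidate $\hat\omega$ of least norm and compute its present state $\hat x$. Take the maneuver from $\hat x$ to $\bar x$ given by Lemma 5, with bound $\bar m/2$ and $\rho=\max\{1,|\hat x|\}$. Extend it by zero input and call its trajectory $x_{nom}$.
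2. If there is no other candidate, apply this input forever. Otherwise choose another candidate $\omega'$, whose norm exceeds the infimum over candidates other than $\hat\omega$ by at most 1.
3. Apply a finite admissible input, at least as long as the maneuver, for which $\hat\omega$ and $\omega'$ predict different samples. Choose it so that the trajectory $\hat x(t)$ predicted by $\hat\omega$ satisfies
$$|\hat x(t)|\le|x_{nom}(t)|+s\,e^{-\lambda(t-t_0)}. \tag{19}$$

The last choice is possible. By Theorem 2 and analyticity, distinguishing inputs are dense on every sufficiently long horizon, so we can take one as close as we like to the nominal input.

In a stage with $\hat\omega\ne\omega^*$, both chosen candidates lie in the closed ball of radius $\|\omega^*\|+1$, and at least one is eliminated. By the Noetherian property there are only finitely many such stages.

Afterwards $\hat x(t)$ is the true state. Either the target is reached in item 2, or every stage ends with $|x|\le se^{-\lambda(t-t_0)}\le1$. In the latter case all subsequent maneuvers obey Lemma 5 with $\rho=1$. Together with (19), this gives $|x(t)|\le c\,se^{-\lambda(t-t_0)}$ during those stages.

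Finally, the map from the initial rate to $C(t_0+T)C(t_0)^{\mathrm T}$ is injective near zero. For small $|x(t_0)|$, therefore, $\hat\omega=\omega^*$ in every stage. Since $s+|x(t_0+T)|\le c|x(t_0)|$, the same estimates give (5). ∎

## V. Case Study

As in [7], take an axial dipole field and a circular orbit with rate $n$ and inclination $i$. Let $\phi=nt+\phi(0)$ be the argument of latitude. Use inertial axes with the first along the line of nodes and the third normal to the orbit. Up to a constant factor,

$$B=\Big(-\tfrac32\sin i\,\sin2\phi,\ \ \sin i\,\big(\tfrac32\cos2\phi-\tfrac12\big),\ \ \cos i\Big). \tag{20}$$

If $\sin i=0$, then $h\cdot B$ is conserved and stabilization is impossible. Let $\phi_k$ be the value of $\phi$ at the midpoint of the $k$th actuation interval.

**Proposition 3.** *For the field (20) with $\sin i\ne0$, Assumption 1 holds. Assumption 2 fails exactly in the following resonant cases:*

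*(a) $T$ or $d$ is a multiple of the half orbital period $\pi/n$;*

*(b) the orbit is polar and $\sin2\phi_k=0$ for all $k$, which requires $T$ to be a multiple of $\pi/(2n)$.*

*Proof.* The third component of $B\times\dot B$ is $\frac32n\sin^2i\,(3-\cos2\phi)$, which gives Assumption 1.

The vector $b_k/d$ is obtained from (20) by setting $\phi=\phi_k$ and multiplying the two oscillating terms by $\sin(nd)/(nd)$. A circle rotation returns near each point of its orbit with bounded gaps. So Assumption 2 fails exactly when all the $b_k$ lie on one line through the origin.

The points $b_k/d$ lie on a circle, parallel to the orbital plane, with center $(0,-\frac12\sin i,\cos i)$. They reduce to one point exactly in case (a). Three distinct points of a circle are not collinear. If there are exactly two points, they are antipodal. The line joining them then contains the origin exactly when $\cos i=0$ and $\sin2\phi_k=0$. ∎

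The example of [7] has $J=\operatorname{diag}[27\ 17\ 25]$ kg m², $i=87^\circ$, $\tau=0$ and an orbital period of about 5600 s. There, local stability is guaranteed for $T<1490$ s and sufficiently small gains. Propositions 1 and 3 give global stabilization, at any saturation level, for every $T$ other than the multiples of $\pi/n\approx2800$ s. At those multiples exponential stabilization is impossible, although the target can still be reached from every state by Theorem 1.

## VI. Conclusion

Under Assumption 1, neither sampling nor saturation destroys the controllability of a magnetically actuated spacecraft. Global stabilization by bounded state feedback is possible whenever local exponential stabilization is. With exact attitude samples alone, only the aliased states are lost. The proofs give no numerical estimate of the settling time. They also leave open whether a closed-form law, independent of the inertia matrix, can achieve the same global result.
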